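\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand\RE{{\sc Random Edge}}
\newcommand\Ex{\mathbb E}
\newcommand\Pb{\mathbb P}
\newcommand\sS{\mathsf S}
\newcommand\sL{\mathsf L}
\newcommand\sR{\mathsf R}
\newcommand\cH{\mathcal H}

\title{The \RE\ Rule\\ on Typical Three-Dimensional Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choose a combinatorial type of $3$-dimensional linear program with $n$
constraints uniformly at random, and start the simplex algorithm with the
\RE\ rule at its top vertex. The expected number of pivot steps is shown to be
\[
 (c+o(1))\sqrt n,\qquad 3.28<c<3.37,
\]
where $c$ is given by an explicit series. We also count the types
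asymptotically, and show that their share among the acyclic unique sink
orientations of simple $3$-polytopes tends to a limit strictly between $0$
and~$1$. The proofs rest on a bijection that turns pivot steps into the visits
of a Kreweras walk to the diagonal.
\end{abstract}

\section{Introduction}

The \RE\ rule sends the simplex algorithm from the current vertex to one of its
better neighbors, each with the same probability. Kaibel, Mechtel, Sharir and
Ziegler~\cite{KMSZ03} studied its worst case in dimension three. They showed
that for $n$ constraints, $n$ large, the largest expected number of pivot steps
lies between $1.3445\,n$ and $1.4943\,n$, and they later raised the lower bound
to $1.3473\,n$~\cite{KMSZ05}. Their bad examples are long chains of copies of
one small configuration.

Here we ask what the rule does on a \emph{typical} instance. The rule sees only
the directed graph of the program, so it is natural to give all these graphs the
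same weight. In dimension three this is a purely combinatorial model, because a
theorem of Mihalisin and Klee~\cite{MK} says exactly which graphs occur. The
question does not seem to have been considered. The classical average-case
theory, such as Borgwardt's analysis of the shadow vertex rule~\cite{Borg},
draws the constraints at random instead.

An \emph{abstract program} is the graph of a simple $3$-polytope with an acyclic
orientation that has a unique source and a unique sink on every face, including
the polytope itself. It is \emph{linear} if the orientation is induced by a
linear function on some realization of the polytope. We root our objects, as is
usual for planar maps: the three edges at the source $v_{\max}$ are labelled
$1,2,3$, and isomorphic labelled graphs are identified. Let $\mathcal A_n$ be
the set of abstract programs with $n$ facets, and let
$\mathcal L_n\subseteq\mathcal A_n$ consist of the linear ones.

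Define $g(n)$ to be the average over $\mathcal L_n$ of the expected number of
steps that \RE\ takes from $v_{\max}$ to the sink $v_{\min}$. We prove
(Theorem~\ref{thm:main}) that
\[
 g(n)=(c+o(1))\sqrt n,\qquad 3.28<c<3.37 .
\]
The same holds for the average over $\mathcal A_n$. We also prove
(Theorem~\ref{thm:count}) that
\[
 |\mathcal L_n|\sim C\rho^{\,n}n^{-5/2},\qquad
 \rho=27\Big(\frac{729\sqrt3}{40\pi}-9\Big)^{-3}=23.459\ldots,
\]
with $C>0$, and that $|\mathcal L_n|/|\mathcal A_n|$ has a limit in $(0,1)$. For
cubes of growing dimension, in contrast, the share of linear orientations tends
to zero~\cite{Dev}.

The closest earlier work concerns bipolar orientations of planar maps, in which
source and sink lie on a common face. Kenyon, Miller, Sheffield and
Wilson~\cite{KMSW} encoded these by walks in a quadrant; see also
\cite{Borie,BFR}. Borga and Gwynne~\cite{BG} found the growth exponents of
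shortest and longest directed paths in bipolar-oriented triangulations. Di,
Holden, Tu and Yu~\cite{DHTY} study oriented maps on an annulus by cutting them
along a path. A linear program differs from a plane bipolar orientation in three
ways: its source and sink need not share a face, they are joined by three
disjoint paths, and its graph is $3$-connected.

We deal with these in turn. Section~\ref{sec:diag} extends the encoding of
\cite{KMSW} for cubic maps to the cylinder, in a way that follows the pivot
path. This produces Kreweras walks, which Bernardi~\cite{Ber} has related to a
different family of decorated cubic maps. Section~\ref{sec:all} computes the
resulting average. Section~\ref{sec:paths} shows that the existence of three
disjoint paths is almost always decided near the source and the sink.
Section~\ref{sec:conn} imposes $3$-connectivity.

We write $x\lesssim y$ for $x=O(y)$, and $\gamma$ for a positive constant whose
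value may change.

\section{Diagrams and Walks}\label{sec:diag}

The only geometric input, apart from Steinitz's theorem, is the following.

\begin{theorem}[Mihalisin and Klee \cite{MK}]\label{thm:MK}
An abstract program is linear if and only if it has three internally disjoint
directed paths from $v_{\max}$ to $v_{\min}$.
\end{theorem}

\subsection{Diagrams}

Place $i\ge1$ strands, the \emph{inputs}, around a cylinder, numbered
$1,\dots,i$ from left to right. Then perform finitely many operations of two
kinds. A \emph{split} is a vertex that ends one strand and starts two, a left
and a right one, in its place. A \emph{merge} is a vertex that ends two distinct
neighboring strands, which enter it from the left and from the right, and starts
one in their place. The $j$ strands that remain are the \emph{outputs}. The
resulting directed graph, with its input numbers and left/right marks, is an
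\emph{$(i,j)$-diagram}. (Such pictures are familiar from Thompson's
groups~\cite{BM}.) If the strands are placed in a row instead, we get a
\emph{planar} diagram.

With $k$ splits there are $k+i-j$ merges and $N=3k+2i-j$ edges, inputs and
outputs included. Let $d_N(i,j)$ and $p_N(i,j)$ be $3^{-N}$ times the number of
$(i,j)$-diagrams and of planar $(i,j)$-diagrams with $N$ edges. Reversing all
edges shows that $j\,d_N(i,j)=i\,d_N(j,i)$ and $p_N(i,j)=p_N(j,i)$.

A vertex lies \emph{above} an edge if some directed path starting at the vertex
contains the edge; \emph{below} is defined in the same way. An \emph{ideal} is a
set of vertices that contains all ancestors of its members. Two consecutive
operations commute unless the second uses a strand made by the first. So the
vertices may be carried out in any topological order, and each ideal cuts a
diagram into two diagrams, with which it \emph{begins} and \emph{ends}.

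The \emph{closure} of a $(3,3)$-diagram is obtained by attaching the inputs to
a vertex $v_{\max}$ and the outputs to a vertex $v_{\min}$.

\begin{lemma}\label{lem:closure}
For $k\ge1$, taking closures is a bijection from the $(3,3)$-diagrams with $k$
splits whose closure is $3$-edge-connected to $\mathcal A_{k+3}$. The program is
linear if and only if the diagram has three edge-disjoint paths from inputs to
outputs.
\end{lemma}

\begin{proof}
A closure is a cubic plane graph with $k+3$ faces, each bounded by two directed
paths. If it is $3$-edge-connected, then it is simple and $3$-connected, and
Steinitz's theorem applies.

Conversely, an abstract program has a unique embedding in the oriented sphere
with the labels in the prescribed cyclic order. Go through its vertices in a
topological order. At each moment the visited and the unvisited vertices both
induce connected subgraphs. Hence the edges between them form a cycle of the
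dual graph, which orders them cyclically. Two edges entering the next vertex
bound a common face, so they are neighbors in this order. Thus every vertex
other than $v_{\max},v_{\min}$ is a split or a merge. The last claim is
Theorem~\ref{thm:MK}, since edge-disjoint paths in a cubic graph are internally
disjoint.
\end{proof}

\subsection{The Bijection}

Let $\sigma$ be an infinite sequence of instructions ``left'' and ``right''. The
\emph{$\sigma$-path} of a diagram starts with input~$1$, obeys the next unused
instruction at each split, and ends with an output. For uniformly random
$\sigma$ this is the \RE\ path. A \emph{Kreweras walk} is a walk in
$\mathbb Z_{\ge0}^2$ with steps $\sS=(1,1)$, $\sL=(0,-1)$ and $\sR=(-1,0)$.

\begin{theorem}\label{thm:bij}
For every $\sigma$ there is a bijection between the $(i,j)$-diagrams with $N$
edges and the Kreweras walks with $N-1$ steps from $(i-1,i-1)$ to $(j-1,0)$,
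under which the number of edges of the $\sigma$-path is the number of visits to
the diagonal. In particular, the distribution of this number on a uniformly
random diagram does not depend on~$\sigma$.
\end{theorem}

\begin{proof}
Give an edge type $\sS$ if it enters a split, type $\sR$ if it enters a merge
from the right, and type $\sL$ if it enters a merge from the left or is an
output. We carry out the vertices in an order directed by a \emph{cursor}, which
starts on input~$1$. The type of the cursor strand is the next step of the walk.

When the walk is at $(x,y)$, the current strands will be the cursor strand,
$W=|x-y|$ \emph{waiting} strands directly next to it, and $F=\min(x,y)$
\emph{free} strands. If $x>y$, the waiting strands lie to the left of the cursor
and have type~$\sL$. If $x<y$, they lie to its right and have type~$\sR$. There
are three moves.

\paragraph{Case 1:} The type is $\sS$.\\
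Carry out the split. The cursor moves to the new strand next to the waiting
ones or, if $W=0$, to the one prescribed by~$\sigma$. The other new strand is
free.

\paragraph{Case 2:} The type is $\sL$ and $x\ge y$, or it is $\sR$ and
$x\le y$.\\
If $F>0$, the cursor strand starts to wait, and the cursor moves one strand to
the right (for $\sL$) or to the left (for $\sR$). If $F=0$, all strands have the
same type, so no vertex can come next and all strands are outputs. Then the type
is $\sL$, the walk is at $(j-1,0)$, and we stop.

\paragraph{Case 3:} The type is $\sR$ and $x>y$, or it is $\sL$ and $x<y$.\\
Of the cursor strand and the adjacent waiting strand, the left one has type
$\sL$ and the right one has type $\sR$. They remain neighbors as long as both
exist, so either can end only together with the other. The right one does end,
so they enter the same merge. Carry it out and move the cursor to the new
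strand.

\medskip
Each move preserves our description of the strands, and each edge carries the
cursor exactly once. Conversely, any walk as in the theorem can be read as a
sequence of such moves. It builds a diagram, whose last $j$ strands we declare
to be the outputs. The walk ends with $x\ge y$, so every edge gets the type that
the walk prescribes. The two constructions are therefore inverse.

Finally, if the cursor is on the $\sigma$-path and $W=0$, then the next time
that $W=0$ it is on the next edge of this path. If there is no next edge, $W$
never returns to~$0$.
\end{proof}

\paragraph{Example.}
The numbers of $(1,1)$-diagrams with $0,1,2,3$ splits are $1,2,16,192$. The
words $\sS\sL\sR$ and $\sS\sR\sL$ rejoin the two strands of a split in front of
and behind the cylinder.

\paragraph{Planar diagrams.}
Start the cursor on the leftmost input and always go left. The same proof shows
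that planar $(i,j)$-diagrams with $N$ edges correspond to the words of length
$N-1$ that take $(W,F)$ from $(0,i-1)$ to $(j-1,0)$ inside $\mathbb Z_{\ge0}^2$,
where
\begin{equation}\label{eq:tandem}
 \sS:(0,1),\qquad \sL:(1,-1),\qquad \sR:(-1,0).
\end{equation}
This is the known planar case \cite{KMSW,Borie}. For $i=1$ these are the lattice
words of shape $(k,k,k-j+1)$, that is, standard Young tableaux.

\paragraph{A uniform bound.}
By Kreweras' formula (see \cite[Thm.~1]{MBM}), the number of walks with $3s+2h$
steps from $(0,0)$ to $(h,0)$ is
\[
 \frac{4^s(2h+1)}{(s+h+1)(2s+2h+1)}\binom{2h}{h}\binom{3s+2h}{s}.
\]
For $h=i-1$ and $N=3s+2h+1$ this gives
\[
 d_N(1,i)\lesssim i^{1/2}N^{-2}\,\Pb\big(\mathrm{Bin}(N-1,\tfrac13)=s\big)
 \lesssim i^{1/2}N^{-5/2}e^{-\gamma i^2/N}.
\]
We have $d_N(i,1)=i\,d_N(1,i)$, and appending two merges maps $(i,3)$-diagrams
to $(i,1)$-diagrams with bounded multiplicity. Hence, uniformly in $i$ and~$N$,
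\begin{equation}\label{eq:d}
 d_N(i,3)\lesssim i^{3/2}(N+i^2)^{-5/2}.
\end{equation}

\section{The Average over All Diagrams}\label{sec:all}

\begin{theorem}\label{thm:all}
Fix $i$ and $j$. The number of $(i,j)$-diagrams with $k$ splits is asymptotic to
$C_{ij}27^kk^{-5/2}$, with $C_{ij}>0$. Let $\Lambda_k$ be the number of edges of
the \RE\ path from a given input of a uniformly random such diagram. Then
$\Ex\Lambda_k\sim6\sqrt{k/\pi}$, and $\Lambda_k/\sqrt k$ is uniformly integrable.
\end{theorem}

Let $S_t$ be the random walk with uniform steps $\sS,\sL,\sR$, and let $\tau$ be
its exit time from $\mathbb Z_{\ge0}^2$. Put
$P_t(z,z')=\Pb_z(S_t=z',\,\tau>t)$. Let $z\mapsto\hat z$ be a linear map that
makes the covariance of a step the identity. It turns the quadrant into a wedge
of angle $2\pi/3$ and the diagonal into its bisector. The distance from the
bisector is $\sqrt{3/2}\,|x-y|$. In polar coordinates, the positive harmonic
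function of the wedge is $u=r^{3/2}\sin(3\vartheta/2)$.

We use three results of Denisov and Wachtel. They apply to $S_t$ and to the
reversed walk, both of which can go deep into the quadrant from any starting
point. In the first two, $z'$ is restricted to the class of $x+y$ modulo~$3$ that
can be reached in $t$ steps; see \cite[Sect.~1]{DuW} for this periodic form.
\begin{itemize}
\item[(a)] \cite[Thm.~5]{DW} For fixed $z$ there is $V(z)>0$ such that, uniformly
in $z'$,
\[
 t^{7/4}P_t(z,z')=V(z)\,u(\hat z'/\sqrt t)\,e^{-|\hat z'|^2/2t}+o(1).
\]
\item[(b)] \cite[Thm.~6]{DW} For fixed $z,z'$, the quantity $t^{5/2}P_t(z,z')$
has a positive limit.
\item[(c)] \cite[Thm.~3(a)]{DW2} Uniformly in $z$, we have
$\Pb_z(\tau>t)\lesssim(1+|z|)^{3/2}t^{-3/4}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The count follows from (b) and Theorem~\ref{thm:bij}. By rotation we may start
at input~$1$. Then $\Lambda_k$ is distributed as the number of visits to the
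diagonal by a uniformly random Kreweras walk with $T=3k+O(1)$ steps between two
fixed points $z_0,z_1$. Write $\Pb^*$ for its law.

\paragraph{Upper bounds.}
Cut a walk into three equal parts. Use (c) for the first and the last part, and
the bound $O(1/t)$ on point probabilities for the middle one. This gives
$P_t(z,z_1)\lesssim(1+|z|)^{3/2}t^{-5/2}$. So for $1\le t\le T/2$,
\[
 \Pb^*(S_t=z)\lesssim(1+|z|)^{3/2}P_t(z_0,z).
\]
Optional stopping gives
$\Ex_{z_0}|S_{t\wedge\tau}|^2=|z_0|^2+\frac43\Ex_{z_0}(t\wedge\tau)$. By (c),
therefore,
\[
 \sum_z(|z|^2+t)\,P_t(z_0,z)\lesssim t^{1/4}.
\]
Apply this to the first half of the $t$ steps. For the second half use the bound
$O(t^{-1}e^{-\gamma|z-z'|^2/t})$ on the transition probabilities of the free
walk. It follows that the same sum over the diagonal is $O(t^{-1/4})$. Hence, for
$A\ge1$,
\begin{equation}\label{eq:tails}
\begin{gathered}
 \Pb^*(S_t\in\text{diagonal})\lesssim t^{-1/2},\qquad
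 \Pb^*(|S_t|>A\sqrt t)\lesssim A^{-1/2},\\
 \Pb^*(S_t\in\text{diagonal},\ |S_t|>A\sqrt t)\lesssim(At)^{-1/2}.
\end{gathered}
\end{equation}
The same bounds hold with time counted from the end. In particular, the first
and last $\varepsilon T$ steps contribute $O(\sqrt{\varepsilon T})$ to
$\Ex\Lambda_k$.

\paragraph{The constant.}
Let $t=sT$ with $\varepsilon\le s\le1-\varepsilon$, and put $v=s(1-s)$. Apply (a)
to both factors of $P_t(z_0,z)P_{T-t}(z,z_1)$. We find that $\hat S_t/\sqrt T$
satisfies a local limit theorem under $\Pb^*$, uniformly in $s$, with density
proportional to $r^3\sin^2(3\vartheta/2)e^{-r^2/2v}$. By \eqref{eq:tails} no mass
is lost at infinity, in the wedge or on the diagonal. The integral of this
function over the wedge is $\pi\sqrt{\pi/2}\,v^{5/2}$, and its integral along the
bisector is $2v^2$. The reachable points have the same spacing on every line
$x-y=\text{const}$, so
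\[
 \Pb^*(S_t\in\text{diagonal})\sim\sqrt{\frac3{2T}}\cdot
 \frac{2v^2}{\pi\sqrt{\pi/2}\,v^{5/2}}=\frac{2\sqrt3}{\pi^{3/2}\sqrt{Tv}} .
\]
Sum over $t$, let $\varepsilon\to0$, and use $\int_0^1v^{-1/2}ds=\pi$. We obtain
$\Ex\Lambda_k\sim2\sqrt{3T/\pi}\sim6\sqrt{k/\pi}$.

\paragraph{Uniform integrability.}
Consider the walk that is conditioned on $\tau>\varepsilon T$ and moves freely
afterwards. Up to time $(1-\varepsilon)T$, the law $\Pb^*$ has bounded density
with respect to it, by (a), (b) and (c); the bound depends on~$\varepsilon$. For
the free walk, $x-y$ is a lazy simple random walk, whose number of zeros in $T$
steps has second moment $O(T)$ from any start. So $\Lambda_k/\sqrt k$ is the sum
of a variable that is bounded in $L^2$ and a nonnegative one with mean
$O(\sqrt\varepsilon)$.
\end{proof}

\section{Three Disjoint Paths}\label{sec:paths}

A \emph{cut} of a diagram is a set of edges that meets every directed path from
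an input to an output. It is \emph{small} if it has at most two edges, and an
edge that is a cut by itself is a \emph{bottleneck}. By Menger's theorem, there
are three edge-disjoint paths from inputs to outputs if and only if there is no
small cut. A \emph{neck} is a small cut that consists of all outputs of an
ideal. Necks are inclusion-minimal cuts.

Let $\cH^{\rm lin}$ be the class of $(3,3)$-diagrams without small cuts, and
$\cH^{\rm abs}$ the class of those without necks. In a $(3,3)$-diagram, \RE\
starts with a uniformly random input.

\begin{theorem}\label{thm:H}
Let $\cH$ be $\cH^{\rm lin}$ or $\cH^{\rm abs}$. The proportion of
$(3,3)$-diagrams with $k$ splits that lie in $\cH$ has a positive limit. Averaged
over these members of $\cH$, the expected length of the \RE\ path is asymptotic
to $6\sqrt{k/\pi}$.
\end{theorem}

Call a cut \emph{$K$-deep} if more than $K$ vertices lie above one of its edges,
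counted over all its edges, and likewise more than $K$ lie below. The main step
is the following.

\begin{proposition}\label{prop:deep}
Let $\delta(K,k)$ be the proportion of $(3,3)$-diagrams with $k$ splits that have
a $K$-deep minimal small cut. Then
$\lim_{K\to\infty}\limsup_{k\to\infty}\delta(K,k)=0$.
\end{proposition}

A direct count of cuts gives only a constant bound for each dyadic width, which
cannot be summed. We gain two logarithmic factors by pushing the two edges of a
cut as far apart as possible.

\subsection{Two Tools}

\begin{lemma}\label{lem:conv}
Fix $\alpha>1$ and let $1\le u\le v$ be integers. If $x_N\ge0$ and
$\sum_{Q\le N<Q+u^2}x_N\le u^2(Q+u^2)^{-\alpha}$ for all $Q\ge0$, then
\[
 \sum_{N'\le N}x_{N'}(N-N'+v^2)^{-\alpha}\lesssim u^{2-2\alpha}(N+v^2)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
We have $\sum x_{N'}\lesssim u^{2-2\alpha}$, which settles the terms with
$N'\le(N+v^2)/2$. Group the others into windows of length $u^2$. Each window has
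mass $O(u^2(N+v^2)^{-\alpha})$, so together they contribute
$O(v^{2-2\alpha}(N+v^2)^{-\alpha})$.
\end{proof}

\begin{lemma}\label{lem:mart}
For every $j\ge1$ we have
$\sum_{\ell<12j}\sum_{N\le288j^2}(\ell+1)\,p_N(j,\ell)\ge\frac12$.
\end{lemma}

\begin{proof}
Let $(U,V)=(W+1,F+1)$ start at $(1,j)$ and take uniformly random steps
\eqref{eq:tandem}. Stop at the first time $\tau$ at which $V=0$ or
$U\in\{0,12j\}$. The processes $U$, $U(U+2V)$ and $U^3-2tU$ are martingales.
Hence $\Ex U_\tau=1$, $\Ex U_\tau^2\le3j$, and
$2\Ex[\tau U_\tau]\le\Ex U_\tau^3\le144j^2$. Under the probability measure with
density $U_\tau$, each of the events $U_\tau=12j$ and $\tau>288j^2$ thus has
probability at most~$\frac14$. Otherwise $V_\tau=0$, and the walk without its
last step encodes a planar $(j,U_\tau-1)$-diagram with $\tau$ edges.
\end{proof}

\subsection{The Part between the Two Edges}

A \emph{funnel} is a planar diagram with one output, together with a choice of
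$a\ge1$ consecutive \emph{middle} inputs, such that every vertex lies below a
middle input. The other $b\ge0$ inputs are \emph{outer}. The \emph{size} of the
funnel is the number of its edges other than outer inputs. Let $\varphi_N(a,b)$
be $3^{-N}$ times the number of funnels of size~$N$.

\begin{lemma}\label{lem:funnel}
Uniformly in all parameters,
\begin{gather*}
 p_N(1,j)\lesssim j^2(N+j^2)^{-4},\qquad
 \varphi_N(a,b)\lesssim(a+b)^5\big(N+(a+b)^2\big)^{-4},\\
 \sum_b\varphi_N(1,b)\gtrsim1/N .
\end{gather*}
\end{lemma}

\begin{proof}
For a partition $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ of $N-1$ put
\[
 \Delta=(\lambda_1-\lambda_2+1)(\lambda_2-\lambda_3+1)(\lambda_1-\lambda_3+2).
\]
The number of standard tableaux of this shape is
$f^\lambda=(N-1)!\,\Delta/((\lambda_1+2)!\,(\lambda_2+1)!\,\lambda_3!)$. The usual
estimates for trinomial probabilities give
\begin{equation}\label{eq:hook}
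 3^{-N}f^\lambda\lesssim\Delta\,\big(N+(\lambda_1-\lambda_3)^2\big)^{-4},
\end{equation}
with a matching lower bound if $\lambda_1-\lambda_3\le\sqrt N$. The shape
$(k,k,k-j+1)$ yields the first claim.

Explore a funnel like a planar diagram, starting at the leftmost middle input and
counting outer inputs neither as waiting nor as free. There are two new moves:
type $\sL$ when $F=0$, and type $\sR$ when $W=0$. In both, the cursor strand
merges with the adjacent outer input, and $(W,F)$ does not change. We stop when
the cursor is on the output. Thus funnels of size $N$ with $a$ middle inputs
correspond to the words of length $N-1$ that take $(W,F)$ from $(0,a-1)$ to
$(0,0)$. If the word has $k$ letters $\sS$, then $N-3k=2a+b-1$.

Think of $F$ and $W$ as two queues in series. The letter $\sS$ adds a customer to
the first, $\sL$ moves one from the first to the second, and $\sR$ removes one
from the second; the last two do nothing if there is no customer to serve. (The
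link between such queues and tableaux is well known~\cite{OC}.) A word with $k$
letters $\sS$ that empties the system contains $k$ disjoint subsequences
$\sS\sL\sR$. For $a=1$ the converse also holds, because the queues serve as early
as possible.

Order the letters by $\sS>\sL>\sR$ and apply the Robinson--Schensted
correspondence. By Greene's theorem~\cite{Gr}, the largest union of $k$ strictly
decreasing subsequences has as many letters as the first $k$ columns of the
shape~$\lambda$. So the $k$ disjoint subsequences exist if and only if
$\lambda_3=k$. There are $\lambda_1-\lambda_2+1$ semistandard tableaux of shape
$\lambda$ with exactly $\lambda_3$ entries~$\sS$. Hence
\[
 \varphi_N(a,b)\le3^{-N}\sum_{\lambda:\ \lambda_3=k}
 (\lambda_1-\lambda_2+1)f^\lambda ,
\]
with equality for $a=1$. The sum has $O(a+b)$ terms, and in each of them
$\lambda_1-\lambda_3+1$ has order $a+b$. So \eqref{eq:hook} gives the second
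claim. For the third, there are $\gtrsim N$ shapes in which both
$\lambda_1-\lambda_2$ and $\lambda_2-\lambda_3$ lie between $\sqrt N/4$ and
$\sqrt N/2$, if $N$ is large. Each contributes $\gtrsim N^{-2}$. For small $N$ it
suffices that words without $\sS$ are counted.
\end{proof}

For $a,a'\ge1$, consider $(a+1,a'+1)$-diagrams with one marked output, in which
no path leads from an input other than the first to an unmarked output. Let
$m_N(a,a')$ be $3^{-N}$ times the number of these with $N$ edges. By reversal,
$m_N(a,a')=m_N(a',a)$.

\begin{lemma}\label{lem:m}
For $a\le a'$ we have $m_N(a,a')\lesssim\log(2a'/a)\,(N+a'^2)^{-3}$.
\end{lemma}

\begin{proof}
First carry out the vertices that lie below none of the inputs $2,\dots,a+1$.
These inputs stay untouched, so we get a planar diagram with one input. Its
outputs are the $a'$ unmarked outputs and $b\ge0$ further strands. The remaining
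vertices leave the unmarked outputs untouched. So they form a funnel with middle
inputs $2,\dots,a+1$, whose outer inputs are those $b$ strands. The two parts
determine the diagram. By Lemmas \ref{lem:funnel} and~\ref{lem:conv},
\[
 m_N(a,a')\le\sum_b\sum_{N'}\varphi_{N'}(a,b)\,p_{N-N'}(1,a'+b)
 \lesssim\sum_{b\ge0}\frac{(a'+b)^2}{(a+b)\,(N+(a'+b)^2)^4}.
\]
The terms with $b\le a'$ sum to $O(\log(2a'/a)(N+a'^2)^{-3})$, and the others to
$O((N+a'^2)^{-3})$.
\end{proof}

\subsection{The Two Outer Parts}

An edge $e^*$ is an \emph{exit} of an edge $e$ if every directed path from $e$ to
an output contains $e^*$. In particular, $e$ is an exit of itself. The exits of
$e$ are linearly ordered along any such path. \emph{Entrances} are defined by
reversal.

For $a\ge1$, let $\mathcal Y(a)$ be the set of $(a+1,3)$-diagrams in which every
vertex lies below input~$1$, and every exit of input~$1$ other than itself is a
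bottleneck. Let $y_N(a)$ be $3^{-N}$ times the number of these that have $N$
edges other than inputs.

\begin{lemma}\label{lem:y}
For integers $r\ge1$ and $Q\ge0$,
\[
 \sum_{r\le a<2r}\ \sum_{Q\le N<Q+r^2}y_N(a)\lesssim
 \frac{r^{11/2}}{\log(2r)}\,(Q+r^2)^{-5/2}.
\]
\end{lemma}

\begin{proof}
Take a strand $e$ and, beside it on the cylinder, a planar
$(\ell,a+b)$-diagram. Continue with a funnel that has $e$ as its only middle
input and the appropriate $b$ neighboring strands as outer inputs. Call its
output $e^*$. Finish with a member of $\mathcal Y(a)$ whose first input is $e^*$.
The result is an $(\ell+1,3)$-diagram with first input~$e$. Its number of edges
is the sum of the indices $N$ of the three parts.

The parts can be recovered from the result. The planar part consists of the
vertices not below~$e$. The edge $e^*$ is the last exit of $e$ that is not a
bottleneck; it is not a bottleneck since $a\ge1$. The third part consists of the
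vertices below~$e^*$.

Now let the third part range over the diagrams counted in the lemma. Let the
funnel have any size up to $r$, so that $b\le r$. By Lemma~\ref{lem:funnel} these
funnels have total weight $\gtrsim\log(2r)$. Give the planar part an extra factor
$\ell+1$, and apply Lemma~\ref{lem:mart} with $j=a+b<3r$. We see that $\log(2r)$
times the sum in the lemma is at most a constant times
\[
 \sum_{\ell\le36r}(\ell+1)\sum_{Q\le N\le Q+O(r^2)}d_N(\ell+1,3).
\]
By \eqref{eq:d}, this is $O(r^{11/2}Q^{-5/2})$ for $Q\ge r^2$. For all $Q$ it is
$O(\sum_{\ell\le36r}\ell^{-1/2})=O(r^{1/2})$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:deep} and Theorem~\ref{thm:H}}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Consider a $K$-deep minimal small cut in a diagram with $N=3k+3$ edges. By
Theorem~\ref{thm:all}, $d_N(3,3)$ has order $N^{-5/2}$.

\paragraph{Case 1:} No directed path contains two edges of the cut.\\
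Then the cut is the set of outputs of the ideal above it, since any other output
would lie on a path avoiding the cut. So we have a $(3,j)$-diagram followed by a
$(j,3)$-diagram, with $j\le2$ and more than $K$ vertices in each. By
Theorem~\ref{thm:all}, this accounts for a proportion $O(K^{-3/2})$.

\paragraph{Case 2:} The cut is $\{e,e'\}$, and a directed path leads from $e$ to
$e'$.\\
Neither edge is a bottleneck. Replace $e$ by its first entrance that is not a
bottleneck, and $e'$ by its last exit that is not a bottleneck. We still have a
$K$-deep minimal cut with a path from $e$ to~$e'$.

Divide the diagram into the part $A$ above $e$, the part $B$ below $e'$, and the
part $M$ in between. Let $A$ have $a+1$ outputs and $B$ have $a'+1$ inputs. Then
$a,a'\ge1$, as neither edge is a bottleneck. By the choice of $e$ and $e'$, the
diagram $B$ lies in $\mathcal Y(a')$ and the reverse of $A$ lies in
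$\mathcal Y(a)$. Since $\{e,e'\}$ is a cut, $M$ is one of the diagrams counted by
$m(a,a')$, with first input $e$ and marked output~$e'$. Allowing for the labels of
the three inputs, the diagrams in this case have total weight at most
\begin{equation}\label{eq:triple}
 3\sum_{a,a'}\ \sum_{N_1+N_2+N_3=N}y_{N_1}(a)\,m_{N_2}(a,a')\,y_{N_3}(a').
\end{equation}
By deepness, we need only the terms with $N_1+N_2>K$ and $N_2+N_3>K$.

Group the terms into blocks $r\le a<2r$, $r'\le a'<2r'$, where $r,r'$ are powers
of~$2$. By symmetry let $r\le r'$. On such a block Lemma~\ref{lem:m} gives
\[
 m_{N_2}(a,a')\lesssim\frac{\log(2r'/r)}{r'}\,(N_2+r'^2)^{-5/2}.
\]
By Lemmas \ref{lem:y} and~\ref{lem:conv}, convolving this bound with
$\sum_ay(a)$ multiplies it by $O(r^{1/2}/\log(2r))$, and likewise for~$a'$. So
the block contributes
\[
 \lesssim\Big(\frac r{r'}\Big)^{1/2}
 \frac{\log(2r'/r)}{\log(2r)\log(2r')}\;N^{-5/2}.
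\]
With $r=2^s$ and $r'=2^{s+h}$, the coefficient is $O(2^{-h/2}(h+1)(s+1)^{-2})$.
This is summable over $s,h\ge0$.

By dominated convergence it remains to treat one fixed block. There
$y_N=O(N^{-5/2})$ and $m_N=O(N^{-3})$. One of $N_1,N_2,N_3$ is at least $N/3$. If
it is $N_2$, the terms sum to $O(N^{-3})$. Otherwise the other two indices add up
to more than $K$, and the terms sum to $O(K^{-3/2}N^{-5/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Let \emph{obstacle} mean small cut or neck, according to the class. Let
$\mathcal E_K$ be the set of diagrams all of whose obstacles are $K$-deep. Then
$\cH\subseteq\mathcal E_K$, and every diagram in $\mathcal E_K\setminus\cH$ has a
$K$-deep minimal small cut.

\paragraph{Local conditions.}
Label the outputs cyclically as well, which multiplies all counts by~$3$. A
diagram has an obstacle with at most $K$ vertices above it if and only if it
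begins with a diagram that has at most $K$ vertices and has an obstacle. The same
is true at the lower end. To begin with both $I$ and $I'$ is either impossible or
means to begin with their union. This union depends only on $I$ and $I'$, because
common vertices are identified inductively by their incoming edges. By
inclusion--exclusion, the indicator of $\mathcal E_K$ is thus a finite linear
combination of indicators of events ``begins with $I$ and ends with $J$''.

If the copies of $I$ and $J$ overlap, then some edge has a bounded number of
vertices above and below it. The other vertices leave this edge untouched. So
they form a planar diagram with a bounded number of inputs and outputs.
Prepending splits and using Lemma~\ref{lem:funnel}, we see that there are only
$O(27^kk^{-4})$ such diagrams. This is negligible, even after multiplication by
the path length, which is $O(k)$.

If $I$ and $J$ are disjoint, then between them lies an arbitrary $(i,j)$-diagram
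with labelled outputs and $k-O(1)$ splits, where $i$ and $j$ are fixed. The \RE\
path enters it at an input whose distribution depends only on~$I$, and has only
$O(1)$ edges outside it. Theorem~\ref{thm:all} now shows that, for some
$\alpha_K$,
\[
 \Pb(\mathcal E_K)\to\alpha_K,\qquad
 \Ex[\Lambda_k\mathbf 1_{\mathcal E_K}]=(\alpha_K+o(1))\,6\sqrt{k/\pi}.
\]
The $\alpha_K$ decrease to a limit $\alpha$. By Proposition~\ref{prop:deep} and
uniform integrability, both relations hold for $\cH$, with $\alpha$ in place
of~$\alpha_K$.

\paragraph{Positivity.}
It suffices to treat $\cH^{\rm lin}$. Fix $K$ such that, for large $k$, at least
half of all diagrams have no $K$-deep minimal small cut. From such a diagram
delete the first $K+1$ and the last $K+1$ vertices of a topological order. A
minimal cut of the remainder is a $K$-deep minimal cut of the original. So the
remainder has three edge-disjoint paths from inputs to outputs.

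Put three trees of splits on top of it, one feeding each path, and three trees of
merges below it in the same way. This needs no more vertices than we deleted.
Restore the number of splits by inserting split--merge pairs into the first
input. The result lies in $\cH^{\rm lin}$. Only a bounded beginning and a bounded
end have changed, so the map has bounded multiplicity. Hence $\alpha>0$.
\end{proof}

\section{Linear Programs}\label{sec:conn}

There are $2(3k)!/(k!\,(k+1)!\,(k+2)!)$ planar $(1,1)$-diagrams with $k$ splits,
by the hook formula. Give each the weight $27^{-k}$. The weights for a given $k$
add up to $w_k=(\frac13)_k(\frac23)_k/((2)_k(3)_k)$, which has order $k^{-4}$, and
\[
 {}_2F_1(-\tfrac23,-\tfrac13;2;x)=1+\frac x9\sum_kw_kx^k .
\]
Gauss's summation theorem, applied to this function and to its derivative, gives
\begin{equation}\label{eq:Z}
 Z:=\sum_kw_k=9(\omega-1),\qquad\sum_k(k+1)w_k=\omega,\qquad
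 \omega:=\frac{81\sqrt3}{40\pi}.
\end{equation}
Choose a planar $(1,1)$-diagram with probability proportional to its weight. Let
$\xi$ be its number of merges, so that $\nu:=\Ex\xi=\omega/Z-1$. Let $\mu$ be the
expected number of edges of the \RE\ path through it.

\begin{theorem}\label{thm:main}
The expected number of \RE\ steps from $v_{\max}$, averaged over $\mathcal L_n$ or
over $\mathcal A_n$, is $(c+o(1))\sqrt n$, where
\[
 c=\frac6\mu\sqrt{\frac{1+3\nu}\pi},\qquad 3.28<c<3.37 .
\]
\end{theorem}

\begin{theorem}\label{thm:count}
Let $\rho=27/Z^3$. There are constants $0<C<C'$ such that
$|\mathcal L_n|\sim C\rho^{\,n}n^{-5/2}$ and
$|\mathcal A_n|\sim C'\rho^{\,n}n^{-5/2}$.
\end{theorem}

We obtain both $\cH$ and the programs in it by substitution into the same
skeletons, in the manner of Tutte~\cite{Tutte}. A Tauberian argument then carries
asymptotics from one family to the other.

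\subsection{Skeletons}

Fix one of the two classes $\cH$. A nonempty set of vertices of a diagram is a
\emph{bubble} if exactly one edge enters it and one leaves it. It is a
\emph{gadget} if exactly two edges enter it and one leaves it. Every nonempty set
is entered by an edge and left by an edge, and the numbers of entering and of
leaving edges are submodular functions of the set.

\paragraph{Removing bubbles.}
In the closure of a member of $\cH$, deleting two edges cannot separate
$v_{\max}$ from $v_{\min}$. Indeed, if all separating edges point forward, they
form a neck, and one forward and one backward edge would lie on a directed cycle.
So the closure is $3$-edge-connected if and only if there is no bubble. By
Lemma~\ref{lem:closure}, the bubble-free members of $\cH$ with $k\ge1$ merges are
exactly the linear, respectively abstract, programs with $k+3$ facets.

Two bubbles that overlap or are joined by an edge have a bubble as their union.
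So the maximal bubbles are disjoint and nonadjacent. The vertices of a bubble can
be carried out consecutively, while other strands stay untouched, so they form a
planar $(1,1)$-diagram. Hence each member of $\cH$ arises in exactly one way from
a bubble-free member by replacing every edge by a planar $(1,1)$-diagram, possibly
a single edge. All such replacements stay in~$\cH$. Planar $(2,1)$-diagrams
decompose in the same way.

\paragraph{Removing gadgets.}
In a bubble-free member of $\cH$, every nonempty set of vertices has at least
three boundary edges. By submodularity, two overlapping gadgets therefore have a
gadget as their union, and the maximal gadgets are disjoint. As before, each is a
bubble-free planar $(2,1)$-diagram.

Conversely, replacing a merge by such a diagram $X$ creates no bubble. A new
bubble would have to meet $X$, and then its intersection and its union with $X$
would have at least $3+3$ boundary edges, whereas submodularity allows $2+3$. The
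replacement does not affect the existence of three edge-disjoint paths either,
since at most one of them passes through~$X$.

Call a bubble-free member of $\cH$ a \emph{skeleton} if all its gadgets are single
merges. Then each bubble-free member arises in exactly one way from a skeleton by
replacing every merge by a bubble-free planar $(2,1)$-diagram.

\paragraph{Weights.}
A planar $(2,1)$-diagram with $h$ merges has $3h$ edges. Give a bubble-free one
the weight $\rho^{-h}=27^{-h}Z^{3h}$. This is the total weight of the diagrams
obtained from it by inserting bubbles. Prepending a split is a bijection from
planar $(2,1)$-diagrams to planar $(1,1)$-diagrams with at least one merge. So the
weights $\rho^{-h}$ add up to $Z-1$.

Let $\eta$ be the number of merges of a bubble-free planar $(2,1)$-diagram chosen
with probability proportional to its weight. With independent copies $\xi_i$
of~$\xi$, put
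\[
 \zeta=\eta+\xi_1+\dots+\xi_{3\eta},\qquad\text{so that}\quad
 \Ex\zeta=(1+3\nu)\,\Ex\eta .
\]
By the bijection just mentioned, $\zeta$ is distributed as $\xi$ conditioned on
$\xi\ge1$. Thus $\Pb(\zeta=h)\lesssim h^{-4}$, and $\eta\le\zeta$ both have finite
moments of order $11/4$. Both take the values $1$ and $2$. Given $\eta=h$, the
local limit theorem shows that $\zeta$ takes some value $h'\ge h$ with probability
$\gtrsim h^{-1/2}$. Hence $\Pb(\eta=h)\lesssim h^{-7/2}$.

\subsection{A Transfer Lemma}

\begin{lemma}\label{lem:transfer}
Let $\theta\in\{2,\frac52\}$, let $C>0$, and let $\beta_q\ge0$ for $q\ge1$. Let
$X_1,X_2,\dots$ be independent copies of a positive integer random variable with
span~$1$, mean $m$, and a finite moment of order $11/4$. Let $Y_q\ge0$ be integer
random variables, independent of the $X_i$, with
$\Pb(Y_q=h)\lesssim(1+h)^{-\theta-1/2}$ uniformly in~$q$. Put
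\[
 a_k=\sum_q\beta_q\,\Pb(Y_q+X_1+\dots+X_{q-1}=k).
\]
Then $a_k\sim Cm^{\theta-1}k^{-\theta}$ if and only if the measures
$M_x=x^{\theta-1/2}\sum_q\beta_q\,\delta_{(q-x)/\sqrt x}$ converge vaguely to $C$
times Lebesgue measure as $x\to\infty$.
\end{lemma}

The point is that the second condition involves neither the $X_i$ nor the $Y_q$.

\begin{proof}
Either condition implies
\begin{equation}\label{eq:window}
 \sum_{x\le q\le x+\sqrt x}\beta_q\lesssim x^{1/2-\theta}.
\end{equation}
For the first condition, take $k=\lfloor mx\rfloor$ and use the local limit
theorem; note that the $Y_q$ are tight. Let $v$ be the variance of $X_1$, and put
$G(y)=(2\pi v)^{-1/2}e^{-m^2y^2/2v}$, so that $\int G=1/m$. We claim that
\eqref{eq:window} implies, with $x=k/m$,
\begin{equation}\label{eq:gauss}
 x^\theta a_k-\int G\,dM_x\longrightarrow0 .
\end{equation}
On the range $|q-x|\le A\sqrt x$ this is the local limit theorem. The part of the
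integral outside this range is small for large $A$, by \eqref{eq:window}. It
remains to bound the other terms of~$a_k$.

Let $q\ge x/2$ and $d=|k-mq|>Am\sqrt x$. Either $Y_q\ge d/3$, or one half of the
sum of the $X_i$ deviates from its mean by at least $d/4$. In the second case use
Chebyshev's inequality for this half, and the bound $O(q^{-1/2})$ on point
probabilities for the other half. The probability in $a_k$ is thus
$O(q^{1/2}d^{-2})$. By \eqref{eq:window}, these terms sum to $O(x^{-\theta}/A)$.

Let $q<x/2$. Either $Y_q\ge k/4$, or the sum of the $X_i$ exceeds its mean by at
least $k/4$. By Rosenthal's moment inequality, the probability in $a_k$ is
$O(k^{-\theta-1/2}+q^{11/8}k^{-11/4})$. By \eqref{eq:window}, these terms sum to
$O(k^{-11/4})$ for $\theta=\frac52$ and to $O(k^{-19/8})$ for $\theta=2$. This
proves \eqref{eq:gauss}.

The second condition now implies the first. Conversely, assume the first. By
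\eqref{eq:window}, every sequence $x\to\infty$ has a subsequence along which $M_x$
converges to a measure $M$ that is uniformly bounded on unit intervals. Applying
\eqref{eq:gauss} near $x+y\sqrt x$ gives $\int G(\,\cdot-y)\,dM=C/m$ for every
real~$y$. The Fourier transform of $G$ has no zeros. By Wiener's Tauberian
theorem, $M$ is therefore $C$ times Lebesgue measure.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $H_k$ be the number of members of $\cH$ with $k$ merges, and let $B_k$ be the
number of bubble-free ones. Let $\beta_q$ be $(Z-1)^q$ times the number of
skeletons with $q$ merges. A diagram with $k$ merges has $3k+3$ edges, so the two
decompositions give
\begin{align}
 \rho^{-k}B_k&=\sum_q\beta_q\,\Pb(\eta_1+\dots+\eta_q=k),\label{eq:B}\\
 27^{-k}H_k&=Z^3\sum_q\beta_q\,
 \Pb(\xi_1+\xi_2+\xi_3+\zeta_1+\dots+\zeta_q=k),\label{eq:Hk}
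\end{align}
with independent summands. The terms with $q=0$ are $O(k^{-4})$ and can be
ignored. By Theorems \ref{thm:all} and~\ref{thm:H}, we have
$27^{-k}H_k\sim\kappa k^{-5/2}$ for some $\kappa>0$. Apply
Lemma~\ref{lem:transfer} with $\theta=\frac52$, first to \eqref{eq:Hk} and then to
\eqref{eq:B}. This yields
\begin{equation}\label{eq:Basym}
 \rho^{-k}B_k\sim\kappa Z^{-3}(1+3\nu)^{-3/2}k^{-5/2}.
\end{equation}
Since $k=n-3$, both asymptotic formulas follow.

To see that $C<C'$, split input~$1$, and split both new strands again, to get
strands $x_1,\dots,x_4$. Merge $x_4$ with input~$2$, merge input~$3$ with $x_1$,
and merge the two results into an edge~$e$. The closure of this diagram is the
cube, and input~$1$ together with $e$ is a small cut. Continue the diagram with
any member of $\mathcal A_{n-3}$. The closure is a connected sum of two simple
$3$-polytopes, so we get a member of $\mathcal A_n\setminus\mathcal L_n$. This map
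is injective, and hence $C'-C\ge\rho^{-3}C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H_k'$ and $B_k'$ be the sums of the expected \RE\ path lengths over the
diagrams counted by $H_k$ and~$B_k$. Every inserted piece has a single outgoing
edge. So the path projects to the \RE\ path of the skeleton, whose distribution
does not depend on the pieces.

For a skeleton $\Sigma$, let $E(\Sigma)$ be the expected path length after its
merges have been replaced by independent random gadgets, chosen as in the
definition of~$\eta$. If independent random planar $(1,1)$-diagrams are then
inserted into all edges, the expected length becomes $\mu E(\Sigma)$. Put
$\beta_q'=(Z-1)^q\sum_\Sigma E(\Sigma)$, summed over the skeletons with $q$
merges.

Write the path length as a sum of contributions. There is one for each edge of
the skeleton that is used, and one for each merge that is entered, according to
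the side from which it is entered. Each contribution depends on the pieces behind
at most one summand in \eqref{eq:B} or \eqref{eq:Hk}, and is at most a constant
times one plus that summand. Weighting by the contribution thus tilts the
distribution of this one summand, in one of finitely many ways, by a factor that
is $O(1+h)$ at the value~$h$. Collecting terms, we get
\begin{align*}
 \rho^{-k}B_k'&=\sum_{q\ge1}\beta_q'\,\Pb(Y_q+\eta_1+\dots+\eta_{q-1}=k),\\
 27^{-k}H_k'&=\mu Z^3\sum_{q\ge1}\beta_q'\,
 \Pb(Y_q'+\zeta_1+\dots+\zeta_{q-1}=k)+O(k^{-3}).
\end{align*}
Here $Y_q$ is a mixture of tilted copies of~$\eta$. The variable $Y_q'$ is a
mixture of copies of $\xi_1+\xi_2+\xi_3+\zeta$ with one summand tilted. Their
point probabilities are $O((1+h)^{-5/2})$, uniformly in~$q$.

By Theorem~\ref{thm:H}, $27^{-k}H_k'\sim(6/\sqrt\pi)\,\kappa k^{-2}$. Applying
Lemma~\ref{lem:transfer} twice with $\theta=2$ gives
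\[
 \rho^{-k}B_k'\sim\frac6{\mu\sqrt\pi}\,\kappa Z^{-3}(1+3\nu)^{-1}k^{-2}.
\]
Dividing by \eqref{eq:Basym}, we obtain $B_k'/B_k\sim c\sqrt k$.

It remains to estimate~$c$. The planar $(1,1)$-diagrams with no split and with one
split have path lengths $1$ and~$3$. The five with two splits have expected
lengths $5,4,4,\frac{17}4,\frac{17}4$. With $k\ge3$ splits, the length lies
between $3$ and $2k+1$. Hence
\[
 3\sum_{k\ge3}w_k\ \le\ \mu Z-1-\frac3{27}-\frac{43}{2\cdot27^2}\ \le\
 \sum_{k\ge3}(2k+1)w_k .
\]
Both sums are known from \eqref{eq:Z}. With $Z=1.047969\ldots$ and
$\nu=0.06533\ldots$ we find $1.100<\mu<1.127$, and so $3.28<c<3.37$.
\end{proof}

\section{Discussion}

On diagrams, the coin flips of \RE\ make no difference on average: by
Theorem~\ref{thm:bij}, always turning left gives exactly the same distribution of
path lengths. On polytopes a dependence can enter only through $\mu$. Our proof
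applies unchanged to the rule that turns left with any fixed probability, with
$\mu$ computed for that rule. We know no closed form for $\mu$ in the case of
\RE, but its series can be evaluated to any precision.

We have not determined the limit of $|\mathcal L_n|/|\mathcal A_n|$. The proof
approximates it by conditions on the first and last $K$ vertices. However, the sum
over dyadic widths in Section~\ref{sec:paths} converges only like $\sum s^{-2}$,
so small instances may be a poor guide to its value.

Two further questions are left open. The first is the limiting distribution of the
number of steps divided by $\sqrt n$. Theorem~\ref{thm:bij} suggests a multiple of
the local time of a Brownian excursion on the bisector of a wedge of angle
$2\pi/3$. The second is how much a better rule can save. The results of \cite{BG}
for a related model suggest that the shortest monotone path in a typical program
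has length about $n^{3/8}$. Can a rule that looks only a bounded distance ahead
get below the order $\sqrt n$?

\begin{thebibliography}{99}\small

\bibitem{BM} J.~Belk and F.~Matucci, \emph{Conjugacy and dynamics in Thompson's
groups}, Geom. Dedicata 169 (2014), 239--261.

\bibitem{Ber} O.~Bernardi, \emph{Bijective counting of Kreweras walks and loopless
triangulations}, J. Combin. Theory Ser.~A 114 (2007), 931--956.

\bibitem{BG} J.~Borga and E.~Gwynne, \emph{Directed distances in bipolar-oriented
triangulations: exact exponents and scaling limits}, arXiv:2510.26123 (2025).

\bibitem{Borg} K.~H. Borgwardt, \emph{The Simplex Method: A Probabilistic
Analysis}, Springer, 1987.

\bibitem{Borie} N.~Borie, \emph{Three-dimensional Catalan numbers and
product-coproduct prographs}, Proc. FPSAC 2017.

\bibitem{MBM} M.~Bousquet-M\'elou, \emph{Walks in the quarter plane: Kreweras'
algebraic model}, Ann. Appl. Probab. 15 (2005), 1451--1491.

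\bibitem{BFR} M.~Bousquet-M\'elou, \'E.~Fusy, and K.~Raschel, \emph{Plane bipolar
orientations and quadrant walks}, arXiv:1905.04256 (2019).

\bibitem{DW} D.~Denisov and V.~Wachtel, \emph{Random walks in cones}, Ann. Probab.
43 (2015), 992--1044.

\bibitem{DW2} D.~Denisov and V.~Wachtel, \emph{Random walks in cones revisited},
Ann. Inst. Henri Poincar\'e Probab. Stat. 60 (2024); arXiv:2112.10244.

\bibitem{Dev} M.~Develin, \emph{LP-orientations of cubes and crosspolytopes}, Adv.
Geom. 4 (2004), 459--468.

\bibitem{DHTY} X.~Di, N.~Holden, Z.~Tu, and P.~Yu, \emph{Oriented planar maps and
annular mating of trees}, arXiv:2608.27630 (2026).

\bibitem{DuW} J.~Duraj and V.~Wachtel, \emph{Invariance principles for random
walks in cones}, Stochastic Process. Appl. 130 (2020); arXiv:1508.07966.

\bibitem{Gr} C.~Greene, \emph{An extension of Schensted's theorem}, Adv. Math. 14
(1974), 254--265.

\bibitem{KMSZ03} V.~Kaibel, R.~Mechtel, M.~Sharir, and G.~M. Ziegler, \emph{The
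Random Edge rule on three-dimensional linear programs}, arXiv:math/0301076 (2003).

\bibitem{KMSZ05} V.~Kaibel, R.~Mechtel, M.~Sharir, and G.~M. Ziegler, \emph{The
simplex algorithm in dimension three}, SIAM J. Comput. 34 (2005), 475--497.

\bibitem{KMSW} R.~Kenyon, J.~Miller, S.~Sheffield, and D.~B. Wilson, \emph{Bipolar
orientations on planar maps and SLE$_{12}$}, Ann. Probab. 47 (2019), 1240--1269.

\bibitem{MK} J.~Mihalisin and V.~Klee, \emph{Convex and linear orientations of
polytopal graphs}, Discrete Comput. Geom. 24 (2000), 421--435.

\bibitem{OC} N.~O'Connell, \emph{A path-transformation for random walks and the
Robinson--Schensted correspondence}, Trans. Amer. Math. Soc. 355 (2003),
3669--3697.

\bibitem{Tutte} W.~T. Tutte, \emph{A census of planar triangulations}, Canad. J.
Math. 14 (1962), 21--38.

\end{thebibliography}

\end{document}
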